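# THE PRICE OF ASYMPTOTIC UNBIASEDNESS IN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hengartner and Matzner-Løber removed the asymptotic bias of the kernel estimator at every fixed twice continuously differentiable density, with no change in the asymptotic variance. We determine what this costs at an interior point where the density is positive. Over the second order Taylor class, every estimator with such a centred normal limit, linear or not, has at least twice the maximal median bias of the Epanechnikov estimator with the same variance. A two-step estimator with a triangular pilot attains the factor 2. Under a bound on the second derivative, the sharp factor relative to the best kernel is approximately 1.291. The fifth roots of these factors give the exact lengthening of honest, equal-tailed, fixed-length confidence intervals whose centre must be asymptotically median unbiased. For Taylor classes of any integer order and dimension, these intervals lengthen if and only if the order is even.

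**Mathematics Subject Classification.** 62G07, 62G15, 62G20.

**Keywords and phrases.** Density estimation, bias reduction, maximal bias, honest confidence intervals, exact constants.

## Introduction

Let $X_1,\dots,X_n$ be an i.i.d. sample from a density $f$ that is positive and twice continuously differentiable near the point of interest, which we take to be the origin. For a symmetric kernel $K$, with $K_h(u)=K(u/h)/h$ and $h=cn^{-1/5}$,

$$n^{2/5}\Big(\frac1n\sum_{j=1}^nK_h(X_j)-f(0)\Big)\Longrightarrow\mathcal N\big(c^2\mu(K)f''(0),\,vf(0)\big),\tag{1}$$

where $\mu(K)=\frac12\int u^2K$, $v=\|K\|^2/c$ and $\|\cdot\|$ is the $L_2$ norm. Building on the multiplicative corrections of Hjort and Glad [10] and Jones *et al.* [11], Hengartner and Matzner-Løber [9] constructed a two-step estimator whose limit has the same variance and mean zero. Their theorem holds for each fixed $f$, and one may ask where the bias has gone. *Among all estimators that are asymptotically unbiased at every fixed smooth density, how small can the worst case bias be, and is the two-step estimator the best one?*

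Without the unbiasedness requirement, the problem is well understood. Sacks and Ylvisaker [14] proved the optimality of the Epanechnikov kernel over the Taylor class, and Zhao [17] treated a bounded second derivative. The general theory is due to Donoho and Liu [7] and Donoho [6]. Low [12] and Derumigny and Schmidt-Hieber [5] bounded the maximal bias from below in terms of the variance. These bounds do not distinguish a bias corrected estimator from an uncorrected one.

Brown *et al.* [3] showed that asymptotics at a fixed function can mislead. Closest to our question, Armstrong and Kolesár [2] computed the worst case efficiency of particular corrections, namely local polynomials of too high an order and robust bias correction of the kind studied by Calonico *et al.* [4]. Such computations leave open whether some other, possibly nonlinear, correction is free.

We answer the question over all estimators, with exact constants. On the Taylor class, removing the bias doubles it, and a version of the two-step estimator is optimal. Optimality on all Taylor classes even characterizes this estimator, up to asymptotic equivalence, wherever $f''(0)\ne0$. Under a bound on $f''$ the price is lower, and a higher order kernel is optimal.

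The lower bounds use the Neyman–Pearson argument of Armstrong and Kolesár [1] and the hardest subproblems of [6, 7]. The additional steps are to optimize over the curvature of the density at which unbiasedness is invoked, and to construct estimators that meet the resulting bound.

## 1. Maximal bias of asymptotically unbiased estimators

### 1.1. Lower bounds

Let $\mathcal C$ be one of the two sets of measurable functions

$$\mathcal C_{\rm T}=\{\phi:|\phi(u)-\phi(0)-\phi'(0)u|\le u^2/2\text{ for all }u\},\qquad \mathcal C_{\rm H}=\{\phi:\phi'\text{ is 1-Lipschitz}\}.$$

Fix $L>0$, $0<m<M$ and $0<\delta<1/(2M)$. The class $\mathcal F$ consists of the densities that satisfy:

**F1.** On $[-\delta,\delta]$, $f$ agrees with an element of $L\mathcal C$.

**F2.** $m\le f(0)\le M$.

This defines the Taylor class $\mathcal F_{\rm T}$ and the Hölder class $\mathcal F_{\rm H}$. Statements about $\mathcal F$ apply to both. We equip $\mathcal F$ with the $L_1$ distance, and call $f$ *smooth* if it is twice continuously differentiable near 0.

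An estimator is any sequence $T=(T_n)$ of statistics. Its scaled error under $f$ is $Z_n=n^{2/5}(T_n-f(0))$. The property established in [9] has the form

$$Z_n\Longrightarrow\mathcal N(0,vf(0))\quad\text{at every smooth }f\in\mathcal F.\tag{2}$$

More generally, we call $T$ *asymptotically unbiased* if $\limsup_n\mathbb P_f(\pm Z_n>\epsilon)\le1/2$ for both signs, all $\epsilon>0$ and every smooth $f\in\mathcal F$. This is a condition on medians and requires no limit law.

For $0<\alpha\le1/2$, put $z=\Phi^{-1}(1-\alpha)$ and

$$R_\alpha(T)=\inf\Big\{r\ge0:\ \limsup_n\sup_{f\in\mathcal F}\max_\pm\mathbb P_f(\pm Z_n>r)\le\alpha\Big\}.\tag{3}$$

Thus $R_{1/2}$ is the maximal median bias. For $\alpha<1/2$, $R_\alpha$ is the scaled half-length of the shortest fixed-length interval centred at $T_n$ whose error on each side is asymptotically at most $\alpha$, uniformly over $\mathcal F$.

We say that $T$ is *uniformly normal with parameters $(v,B)$* if there are numbers $b_n(f)$ with $\limsup_n\sup_{\mathcal F}|b_n(f)|=B$ such that $(Z_n-b_n(f))/\sqrt{vf(0)}\Rightarrow\mathcal N(0,1)$ uniformly over $\mathcal F$. In that case

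$$R_{1/2}(T)=B,\qquad R_\alpha(T)\le B+z\sqrt{vM}.\tag{4}$$

A *kernel* is a bounded, symmetric, compactly supported function with integral one. It may take negative values. By Lyapunov's theorem and a change of variables, the estimator in (1) is uniformly normal with

$$v=\frac{\|K\|^2}{c},\qquad B=\Delta(K)\|K\|^4\frac{L}{v^2},\qquad\text{where }\ \Delta(K)=\sup_{\phi\in\mathcal C}\Big|\int K\phi-\phi(0)\Big|.\tag{5}$$

Our results involve the two constants

$$\kappa=\inf_K\Delta(K)\|K\|^4,\qquad\kappa^*=\inf_K\big(\Delta(K)+|\mu(K)|\big)\|K\|^4.\tag{6}$$

The first is classical: $\kappa L/v^2$ is the least maximal bias of a kernel estimator with variance factor $v$.

**Proposition 1.1.** *Both infima are attained, and*

$$\kappa_{\rm T}=\frac9{250},\quad\kappa^*_{\rm T}=\frac9{125},\qquad\kappa_{\rm H}=0.035085\ldots,\quad0.04528<\kappa^*_{\rm H}<0.04530.$$

*The exact value of $\kappa^*_{\rm H}$ is the maximum of the algebraic function (16).*

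The ratio $\rho=\kappa^*/\kappa$ is therefore 2 for the Taylor class and 1.291, to three decimals, for the Hölder class.

**Theorem 1.2.** *Let $T$ be any estimator that satisfies (2) with $v>0$, and put $B^*=\kappa^*L/v^2$. Then for every $f$ in a dense $G_\delta$ subset of $\mathcal F$, every real $t$ and both signs,*

$$\limsup_n\mathbb P_f(\pm Z_n>t)\ge\Phi\Big(\frac{B^*-t}{\sqrt{vf(0)}}\Big).$$

*In particular $R_{1/2}(T)\ge B^*$.*

**Remark 1.** The enlarged bias occurs at fixed densities, along a subsequence of sample sizes. These densities are not smooth. However, the proof shows that the smooth densities are dense and that the probabilities in (3) are lower semicontinuous in $f$. Restricting (3) to smooth densities therefore does not change $R_\alpha$.

The next theorem assumes neither normality nor a given variance.

**Theorem 1.3.** *For $0<\alpha<1/2$,*

$$\min_TR_\alpha(T)=\tfrac54(4\kappa L)^{1/5}(z^2M)^{2/5},\qquad\min_{T\text{ asympt. unbiased}}R_\alpha(T)=\tfrac54(4\kappa^*L)^{1/5}(z^2M)^{2/5}.$$

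**Remark 2.** The first formula is the density version of known results [1, 6] and serves as the benchmark. Unbiasedness lengthens the interval by the factor $\rho^{1/5}$, which is 1.149 on $\mathcal F_{\rm T}$ and 1.052 on $\mathcal F_{\rm H}$.

### 1.2. Optimality of the two-step estimator

Let $W(u)=(1-|u|)_+$ and $K_E(u)=\frac34(1-u^2)_+$. Consider the estimator of [9] with $W$ as its pilot kernel:

$$\widetilde f(x)=\frac1n\sum_{j=1}^nW_{h_0}(X_j-x),\qquad\widehat f(0)=\frac1n\sum_{j=1}^nK_{h_1}(X_j)\frac{\widetilde f(0)}{\widetilde f(X_j)}.\tag{7}$$

**Theorem 1.4.** *Let $K\ge0$ be a kernel, $h_1=cn^{-1/5}$, $h_0\to0$ and $h_0/h_1\to\infty$. On both classes, $\widehat f(0)$ satisfies (2) and is uniformly normal with*

$$v=\|K\|^2/c,\qquad B=2\mu(K)\|K\|^4L/v^2.$$

*For $K=K_E$, this is the lower bound $\kappa^*_{\rm T}L/v^2$.*

The estimator does not use $L$, $m$, $M$ or $\delta$, so it is optimal on all Taylor classes at once. This property characterizes it.

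**Theorem 1.5.** *Fix $v>0$. Suppose that on every Taylor class, $T$ satisfies (2) and is uniformly normal with parameters $(v,\kappa_{\rm T}^*L/v^2)$. Let $\widehat f(0)$ be as in Theorem 1.4, with $K=K_E$ and the same $v$. Then*

$$n^{2/5}\big(T_n-\widehat f(0)\big)\longrightarrow0\quad\text{in probability}$$

*under every smooth density with $f(0)>0$ and $f''(0)\ne0$.*

### 1.3. Higher order kernels

By (1), a kernel estimator is asymptotically unbiased exactly when $\mu(K)=0$.

**Theorem 1.6.** *On $\mathcal F_{\rm T}$, every kernel with $\mu(K)=0$ has $\Delta(K)\|K\|^4>\kappa^*_{\rm T}$. On $\mathcal F_{\rm H}$, there is a kernel $K^*$ with $\mu(K^*)=0$ and $\Delta(K^*)\|K^*\|^4=\kappa^*_{\rm H}$. It is a quadratic spline with infinitely many sign changes.*

## 2. Extensions

### 2.1. Higher smoothness and several variables

Let $s,d\ge1$ be integers, and put $q(u)=|u|^s/s!$ on $\mathbb R^d$. The Taylor class of order $s$ is built from the set $\mathcal C$ of functions with $|\phi-P|\le q$ for some polynomial $P$ of degree less than $s$. In F1 we use a ball of radius $\delta$ and volume less than $1/M$.

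Smooth now means $C^s$ near 0, and $Z_n=n^{s/(2s+d)}(T_n-f(0))$. Kernels are radial and satisfy $\int KP=P(0)$ for all polynomials of degree less than $s$. We have $\Delta(K)=\int q|K|$, and we set $\mu(K)=\int qK$. Define $\kappa$ and $\kappa^*$ by (6) with the exponent $2s/d$ in place of 4.

**Theorem 2.1.** *For the Taylor class of order $s$ in dimension $d$, and $0<\alpha<1/2$,*

$$\frac{\inf_{T\text{ asympt. unbiased}}R_\alpha(T)}{\inf_TR_\alpha(T)}=\rho^{d/(2s+d)},$$

*where $\rho=1$ for odd $s$ and $\rho=\kappa^*/\kappa$ for even $s$. In every dimension, $\rho=2$ when $s=2$, and $1<\rho<2$ when $s=4,6,\dots$*

### 2.2. Bias measured by the mean

In the setting of Section 1, the same constant governs expectations.

**Proposition 2.2.** *Suppose that $\mathbb E_fZ_n\to0$ at every smooth $f\in\mathcal F$, and that $\limsup_n\sup_{\mathcal F}\operatorname{Var}_f(Z_n)/f(0)\le v$ for some $v>0$. Then*

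$$\liminf_n\sup_{\mathcal F}|\mathbb E_fZ_n|\ge\kappa^*L/v^2.$$

## 3. Discussion

Table 1 compares several estimators at equal variance. Its entries come from (5), Proposition 1.1 and Theorem 1.4.

TABLE 1. Maximal bias in units of $L/v^2$.

| Estimator | Asymptotically unbiased | $\mathcal F_{\rm T}$ | $\mathcal F_{\rm H}$ |
|---|---|---|---|
| Best kernel for the class | no | 0.0360 | 0.0351 |
| Best estimator satisfying (2) | yes | 0.0720 | 0.0453 |
| Two-step, $K=K_E$ | yes | 0.0720 | 0.0720 |
| Two-step, $K=W$ | yes | 0.0741 | 0.0741 |
| Kernel $\frac{15}{32}(3-10u^2+7u^4)$ on $[-1,1]$ | yes | 0.134 | 0.047 |

In [9] both steps use the same kernel. With the triangular kernel, that original estimator is within 3% of the optimum on the Taylor class. Its advantage over the fourth order kernel is large on this class and is reversed on the Hölder class.

The correction was motivated by the coverage of the interval $T_n\pm1.96\,n^{-2/5}\sqrt{vT_n^+}$. On $\mathcal F_{\rm T}$, choose $v$ so that $\kappa_{\rm T}L/v^2=\frac12\sqrt{vm}$. The bias of the uncorrected Epanechnikov estimator is then at most half its standard deviation, and its worst limiting coverage is $\Phi(1.46)-\Phi(-2.46)\approx92\%$. An estimator satisfying (2) has limiting coverage 95% at each smooth density, but by Theorem 1.2 its worst coverage is at most $\Phi(0.96)\approx83\%$.

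These results concern interior points and the criteria above. We do not determine the minimax mean squared error over all nonlinear estimators.

## 4. Asymptotics: proofs of the theorems

We use the notation of Section 2.1. The two classes of Section 1 have $s=2$ and $d=1$.

### 4.1. Extremal kernels

Call a kernel $K$ *extremal at* $a\in[-1,1]$ if, for some $\lambda>0$, the function $\phi=\lambda K+aq$ lies in $\mathcal C$ and satisfies $\phi(0)-\int K\phi=\Delta(K)$. The last condition reads

$$\lambda K(0)-\lambda\|K\|^2=\Delta(K)+a\mu(K).\tag{8}$$

Put $\beta(a)=(\Delta(K)+a\mu(K))\|K\|^{2s/d}$.

**Lemma 4.1.** *If $K$ is extremal at $a$, then every kernel $J$ satisfies*

$$\big(\Delta(J)+a\mu(J)\big)\|J\|^{2s/d}\ge\beta(a),\tag{9}$$

*with equality only if $J$ is a dilation of $K$.*

*Proof.* The left side is invariant under dilation, so assume $\|J\|=\|K\|$. Then

$$\Delta(J)\ge\phi(0)-\int J\phi=\lambda K(0)-\lambda\int JK-a\mu(J).$$

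Apply the Cauchy–Schwarz inequality and (8). □

**Proposition 4.2.** *For each class and each $|a|<1$ there is an extremal kernel. Moreover,*

$$\beta(0)=\kappa,\qquad\text{and for even }s,\quad\sup_{|a|<1}\beta(a)=\kappa^*.\tag{10}$$

*Proof.* Once the kernels exist, (9) gives $\beta(0)=\kappa$ and $\beta(a)\le\kappa^*$.

For $\mathcal C_{\rm T}$ and $-1<a\le1$, take $K=K_E$ and $\lambda=2(1+a)/3$. Then $\phi(u)-\phi(0)$ equals $-u^2/2$ on $[-1,1]$ and $(au^2-1-a)/2$ elsewhere, so $K_E$ is extremal. Since $\Delta(K_E)=\mu(K_E)=1/10$ and $\|K_E\|^2=3/5$, we get $\beta(a)=9(1+a)/250$. Inserting $K_E$ in (6) shows that $\kappa^*_{\rm T}=\beta(1)=9/125$.

The remaining classes are treated in the Appendix. □

This proves the Taylor half of Proposition 1.1. The equality case of (9) at $a=1$ proves the Taylor half of Theorem 1.6, because $\mu(K_E)\ne0$.

### 4.2. Local alternatives

For $|a|<1$, let $\mathcal D_a$ be the set of $f\in\mathcal F$ such that:

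- F1 holds with some $L'<L$, and $m<f(0)<M$;
- $f$ has positive mass outside the ball $\{|u|\le\delta\}$;
- on some ball $\{|u|\le\eta\}$, $f=P+aLq$ with $P$ a polynomial of degree less than $s$.

These densities are smooth when $s$ is even.

**Lemma 4.3.** *The space $\mathcal F$ is complete, $f\mapsto f(0)$ is continuous on it, and $\mathcal D_a$ is dense.*

*Proof.* The Taylor polynomials of members of $\mathcal F$ are bounded in $L_1$ on the ball, so their coefficients are bounded. From an $L_1$ Cauchy sequence, extract a subsequence that converges almost everywhere and whose Taylor polynomials converge. In the Hölder case, also apply the Arzelà–Ascoli theorem. The limit has a version in $\mathcal F$.

Continuity follows from the uniform bound $|f(0)-\int K_hf|\le L\Delta(K)h^s$ for small $h$.

For density, first mix $f$ with a small proportion of a density equal to $(m+M)/2$ on the ball. The mixture has the first two properties and is bounded away from zero on the ball. In the Taylor case, replace it by $P+aLq$ on $\{|u|\le\eta\}$, where $P$ is its Taylor polynomial. In the Hölder case, replace its second derivative by $aL$ there, keeping its value and slope at 0. The change on the ball is uniformly $O(\eta)$. Restore unit mass by rescaling outside the ball, and let $\eta\to0$. □

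Let $K$ be extremal at $a$. Fix $f\in\mathcal D_a$ and $c>0$, and set

$$\theta=f(0),\qquad h=cn^{-1/(2s+d)},\qquad\varepsilon_n=n^{-s/(2s+d)},\qquad v=\|K\|^2/c^d.$$

With $f_{\rm out}$ denoting $f$ conditioned on $\{|u|>\delta\}$, define

$$g_n(u)=L\lambda h^sK(u/h),\qquad f_n=f+g_n-f_{\rm out}\int g_n.\tag{11}$$

For large $n$, $f_n$ is a density satisfying F2, and $f_n\to f$ in $L_1$. It also satisfies F1. Indeed, on $\{|u|\le\eta\}$ it equals $P+Lh^s\phi(\cdot/h)$, which belongs to $L\mathcal C$. On $\{\eta/2\le|u|\le\delta\}$ it equals $f$. This settles the Hölder case. In the Taylor case, the Taylor polynomial has changed by $O(h)$, which the slack $(L-L')q$ absorbs on $\{\eta\le|u|\le\delta\}$.

The quantities $A=(f_n(0)-\theta)/\varepsilon_n=L\lambda c^sK(0)$ and $D=\sqrt n\,\|g_n\|=L\lambda c^{s+d/2}\|K\|$ do not depend on $n$. By (8),

$$A=B_a+D\sqrt v,\qquad\text{where }\ B_a=\beta(a)Lv^{-s/d}.\tag{12}$$

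Put $\tau=D/\sqrt\theta$. Let $\Lambda_n$ be the log likelihood ratio of the sample for $f_n$ against $f$, and let $N_n=\Lambda_n/\tau+\tau/2$.

**Lemma 4.4.** *Along any subsequence, if events $E_n$ satisfy $\limsup\mathbb P_f(E_n)\le\Phi(-y)$, then $\limsup\mathbb P_{f_n}(E_n)\le\Phi(\tau-y)$. If in addition $\liminf\mathbb P_{f_n}(E_n)\ge\Phi(\tau-y)$, then $\mathbb P_f(E_n\triangle\{N_n>y\})\to0$.*

*Proof.* Write $f_n=f(1+\psi_n)$. Then $\int\psi_nf=0$ and $\|\psi_n\|_\infty\to0$. Since $n(\int g_n)^2=O(h^d)$, we also have $n\int\psi_n^2f\to\tau^2$. Expanding the logarithm and applying Lindeberg's theorem gives $N_n\Rightarrow\mathcal N(0,1)$ under $f$. By Le Cam's third lemma [15, Chap. 6], $N_n\Rightarrow\mathcal N(\tau,1)$ under $f_n$.

With $E_n^*=\{N_n>y\}$ and $\gamma=e^{\tau y-\tau^2/2}$,

$$\mathbb P_{f_n}(E_n^*)-\mathbb P_{f_n}(E_n)-\gamma\big[\mathbb P_f(E_n^*)-\mathbb P_f(E_n)\big]=\mathbb E_f\big[|e^{\Lambda_n}-\gamma|\,\mathbf 1_{E_n\triangle E_n^*}\big].$$

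The right side is nonnegative, which gives the first claim. Under the additional hypothesis it tends to zero. The second claim follows because the limit law of $\Lambda_n$ has no atoms. □

Since $\mathcal C=-\mathcal C$, this construction has a mirror image, with $f\in\mathcal D_{-a}$ and $-g_n$ in place of $g_n$.

### 4.3. Proofs of Theorem 1.2 and Proposition 2.2

Choose $c$ to match the given $v$, and let $E_n=\{T_n\ge\theta+(A-t)\varepsilon_n\}$. By (2), $\mathbb P_f(E_n)\to\Phi((t-A)/\sqrt{v\theta})$. Under $f_n$, the complement of $E_n$ is $\{-Z_n>t\}$. Lemma 4.4 and (12) give

$$\liminf_n\mathbb P_{f_n}(-Z_n>t)\ge\Phi\big((B_a-t)/\sqrt{v\theta}\big).$$

Fix rationals $t$ and $B'<B^*$. By (10), we may choose $a$ with $B_a>B'$. Consider

$$O_n=\Big\{p\in\mathcal F:\ \mathbb P_p\big(T_n<p(0)-t\varepsilon_n\big)>\Phi\big((B'-t)/\sqrt{vp(0)}\big)\Big\}.$$

The law of the sample is continuous in $p$ for total variation, and $p(0)$ is continuous. The probability is therefore lower semicontinuous, and $O_n$ is open.

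Every $f\in\mathcal D_a$ is the limit of densities $f_n$ that lie in $O_n$ for large $n$. Hence $\bigcup_{n\ge N}O_n$ is open and dense for each $N$. Intersect these sets over $N$, $t$ and $B'$, together with their mirror images. By Baire's theorem the intersection is a dense $G_\delta$. On it the asserted bound holds for rational $t$, and by monotonicity for all $t$. □

For Proposition 2.2, the segment from $f$ to $f_n$ lies in $\mathcal F$, and the Fisher information of the sample along it is uniformly $\tau^2+o(1)$. Integrating the Cramér–Rao inequality gives

$$|\mathbb E_{f_n}T_n-\mathbb E_fT_n|\le\varepsilon_n\big(D\sqrt v+o(1)\big).$$

By (12), $\mathbb E_{f_n}Z_n\le-B_a+o(1)$. Take the supremum of $B_a$ over $a$. □

### 4.4. Proof of Theorem 1.4

All order symbols are uniform over $\mathcal F_{\rm T}$, which contains $\mathcal F_{\rm H}$. Let $\bar f=\mathbb E\widetilde f$, and let $I_n$ be the smallest interval containing the support of $K_{h_1}$.

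On $I_n$, the standard deviations of $\widetilde f$ and $\widetilde f'$ are $O((nh_0)^{-1/2})$ and $O((nh_0^3)^{-1/2})$. Therefore

$$\mathbb E\sup_{I_n}|\widetilde f-\bar f|\le\mathbb E|\widetilde f(0)-\bar f(0)|+\int_{I_n}\mathbb E|\widetilde f'-\bar f'|=O\big((nh_0)^{-1/2}\big)=o(n^{-2/5}).$$

Also $\bar f\ge m/2$ on $I_n$ for large $n$, and $n^{-1}\sum_j|K_{h_1}(X_j)|=O_P(1)$. With $w=\bar f(0)/\bar f-1$, it follows that

$$\widehat f(0)=\frac1n\sum_{j=1}^nK_{h_1}(X_j)\big(1+w(X_j)\big)+o_P(n^{-2/5}).$$

Let $r(u)=f(u)-f(0)-f'(0)u$. Because the pilot kernel is triangular, almost everywhere on $I_n$,

$$\bar f''(u)=\frac{r(u+h_0)-2r(u)+r(u-h_0)}{h_0^2},\qquad|\bar f''(u)|\le L\Big(1+\frac{2u^2}{h_0^2}\Big)=L+o(1).$$

Moreover $\bar f'=f'(0)+O(h_0)=O(1)$ on $I_n$. Hence $w(u)=w'(0)u+O(u^2)$ with $w'(0)=O(1)$. The part of the sum that contains $w$ thus has standard deviation $O(h_1n^{-2/5})$, and uniform normality follows from that of the kernel estimator.

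It remains to compute the mean of the sum. The function $e=f-\bar f$ satisfies $e(0)=O(h_0^2)$ and $e(u)-e(0)=O(h_0h_1)$ on $I_n$. By the symmetry of $K$, $\int K_{h_1}ew=O(h_0h_1^2)$. Since $f(1+w)=\bar f(0)+e+ew$,

$$\int K_{h_1}f(1+w)-f(0)=\Big[\int K_{h_1}f-f(0)\Big]-\Big[\int K_{h_1}\bar f-\bar f(0)\Big]+o(h_1^2).\tag{13}$$

As $K\ge0$, each bracket is at most $(L+o(1))\mu(K)h_1^2$ in absolute value. Thus $B\le2L\mu(K)c^2$.

For equality, take densities in $\mathcal F_{\rm H}$ with $f''=L$ on $I_n$ and $f''=-L$ on the rest of $[-2h_0,2h_0]$. They have $\bar f''=-L+o(1)$ on $I_n$.

At a fixed smooth $f$, both brackets equal $(f''(0)+o(1))\mu(K)h_1^2$. They cancel, which proves (2). □

### 4.5. Proofs of Theorems 1.3 and 2.1

For $b>0$, put

$$\mathcal R(b)=\min_{v>0}\big\{bLv^{-s/d}+z\sqrt{vM}\big\}.$$

This is proportional to $b^{d/(2s+d)}$. It equals $\frac54(4bL)^{1/5}(z^2M)^{2/5}$ when $s=2$ and $d=1$.

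*Lower bounds.* Let $s$ be even and let $T$ be asymptotically unbiased. Fix $|a|<1$ and choose $c$ so that $D<z\sqrt M$. By Lemma 4.3, there is $f\in\mathcal D_a$ with $\theta$ so close to $M$ that $\tau<z$.

For $0\le r<A$, the events $E_n=\{T_n\ge\theta+(A-r)\varepsilon_n\}$ satisfy $\limsup\mathbb P_f(E_n)\le1/2$. Lemma 4.4 gives

$$\liminf_n\mathbb P_{f_n}(-Z_n>r)\ge\Phi(-\tau)>\alpha.$$

Hence $R_\alpha(T)\ge A=B_a+D\sqrt v$. Increasing $c$ until $D=z\sqrt M$ yields $R_\alpha(T)\ge\mathcal R(\beta(a))$. By (10), $R_\alpha(T)\ge\mathcal R(\kappa^*)$.

For arbitrary $T$ and $s$, take $a=0$. One of $\mathbb P_f(T_n>\theta)$ and $\mathbb P_f(T_n<\theta)$ is at most $1/2$ for infinitely many $n$. The same argument or its mirror image, along that subsequence, gives $R_\alpha(T)\ge\mathcal R(\kappa)$.

*Upper bounds.* By (4), the kernel that is extremal at 0 attains $\mathcal R(\kappa)$ with the best $c$. In Section 1, $\mathcal R(\kappa^*)$ is attained by the estimators of Theorems 1.4 and 1.6. This proves Theorem 1.3.

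For odd $s$, a radial kernel annihilates the homogeneous polynomials of degree $s$. The optimal kernel estimator is then already asymptotically unbiased.

For even $s$ we use an additive analogue of (7). Let $V$ be the uniform density on the unit ball, and let $V_b=b^{-d}V(\cdot/b)$. For multi-indices $|i|,|j|<s$, choose bounded functions $G_j$ on that ball with $\int u^iG_j=\mathbf 1_{i=j}\int u^jV$. Put

$$U_b=\frac{1}{b^s\mu(V)}\Big(V_b-\sum_{|j|<s}b^{|j|}G_j\Big).$$

This function annihilates polynomials of degree less than $s$. As $b\to\infty$, $\|U_b\|\to0$ and $\int q|U_b|\le1+O(1/b)$.

Given a kernel $K$, use $K-\mu(K)U_b$ with bandwidth $h$, where $b\to\infty$ and $bh\to0$. The added term has negligible variance. The estimator is uniformly normal, with bias at most

$$Lh^s\big(\Delta(K)+|\mu(K)|+o(1)\big).$$

If $Q$ is a homogeneous polynomial of degree $s$, then, because $K$ and $V$ are radial,

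$$\int KQ=\mu(K)\frac{\int VQ}{\mu(V)}=\mu(K)\lim_{b\to\infty}\int U_bQ.$$

The bias at a fixed smooth density is therefore $o(h^s)$. Taking the infimum over $K$ and $c$ gives $\mathcal R(\kappa^*)$. The values of $\kappa^*/\kappa$ are obtained in Lemma 5.1. □

### 4.6. Proof of Theorem 1.5

The argument parallels the asymptotic linearity of efficient parametric estimators [15, Chap. 8]. By symmetry, assume $L_0=f''(0)>0$.

Define $f_n$ by (11) with $K=K_E$, $a=1$, $L=L_0$ and a fixed small $\delta$. Then $g_n=L_0(h^2-u^2)_+$. Both (12) and Lemma 4.4 remain valid, since their proofs do not use the exact quadratic form of $f$.

Near 0, the Taylor remainder of $f_n$ is

$$L_0u^2/2+o(u^2)-L_0\min(u^2,h^2),$$

where the $o(u^2)$ term does not depend on $n$. So for each $L>L_0$, some Taylor class with constant $L$ contains $f$ and, for all large $n$, $f_n$.

Put $\sigma=\sqrt{v\theta}$ and $E_n=\{T_n>\theta+\sigma y\varepsilon_n\}$. By (2), $\mathbb P_f(E_n)\to\Phi(-y)$. Applying uniform normality and letting $L\downarrow L_0$ gives

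$$\liminf_n\mathbb P_{f_n}(E_n)\ge\Phi\big((A-B_1)/\sigma-y\big)=\Phi(\tau-y).$$

By Lemma 4.4, $\mathbb P_f(\{Z_n>\sigma y\}\triangle\{N_n>y\})\to0$ for every $y$. Both sequences are tight, so a fine finite grid of values of $y$ shows that $Z_n-\sigma N_n\to0$ in probability. By Theorem 1.4 the same holds for the scaled error of $\widehat f(0)$. Subtracting the two statements completes the proof. □

## 5. Appendix

**Lemma 5.1.** *Proposition 4.2 holds for every Taylor class. Moreover $\kappa^*=2\kappa$ if $s=2$, and $\kappa<\kappa^*<2\kappa$ if $s\ge4$ is even.*

*Proof.* We use an asymmetric form of the kernels of Sacks and Ylvisaker [13]. Fix $|a|<1$. For a radial polynomial $p$ of degree less than $s$ with $p(0)=1$, let

$$g=\big(p-(1+a)q\big)_+-\big(-p-(1-a)q\big)_+.$$

Its support is bounded, locally uniformly in $p$. The map $p\mapsto\|g\|^2$ is differentiable, with derivative $2\int g\dot p$ in the direction $\dot p$. It is coercive because $|g|\ge|p|-2$ on the unit ball.

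At a minimizer, $\int g|u|^{2j}=0$ for $0<2j<s$. Since $gp\ge0$, we get $\int g=\int gp>0$. Thus $K=g/\int g$ is a kernel. The function $\phi=g+aq$ satisfies $|\phi-p|\le q$, and $\phi-p=-q\operatorname{sign}g$ wherever $g\ne0$. So $K$ is extremal at $a$.

Now let $s=2l$. Regard $p$ as a polynomial in $y=|u|^2$, with sign changes at $y_1,\dots,y_j>0$, where $j\le l-1$. The polynomial $\pi=y\prod_i(1-y/y_i)$ satisfies $\int\pi g>0$. The moment conditions force $j=l-1$, and then $(-1)^{l-1}\mu(K)>0$.

Choose $a$ with sign $(-1)^{l-1}$, so that $a\mu(K)>0$. Then

$$\kappa<\beta(a)\le\kappa^*\le\beta(a)/|a|.$$

Letting $|a|\to1$ proves (10).

Finally, insert in (6) the kernel that is extremal at 0. Since $|\mu|\le\Delta$, we get $\kappa^*\le2\kappa$. The inequality is strict for $l\ge2$, because that kernel changes sign. For $l=1$, all the extremal kernels are dilations of one nonnegative kernel, so $\beta(a)=(1+a)\kappa$. □

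**Lemma 5.2.** *Propositions 1.1 and 4.2 and Theorem 1.6 hold for the Hölder class.*

**Remark 3.** The splines below solve Fuller's control problem [8] with unequal bounds on the control. Their self-similar form is classical [16], and the case $k=1$ gives the kernel of Zhao [17]. We verify directly everything that we use.

*Proof.* **Step 1: one arc.** For $0<y<1$, put

$$\ell=1+\frac{y^2}3,\qquad S(y)=\frac{8+(1-y)^3}{18}=\frac{\ell(3-y)}6,\qquad E(y)=\frac{(3/y-1)^3-8}{18}.$$

On $[0,\ell]$, let

$$g(u)=S-u+\frac{u^2}2,\qquad\Psi(u)=-\frac{S^2u}2+\frac{Su^2}2-\frac{u^3}6+\frac{u^4}{24}.$$

Substitution shows that $\Psi''=g$, $\Psi(0)=\Psi(\ell)=0$, $g'(\ell)=y^2/3$ and $g(\ell)=-E(y)g'(\ell)^2$. Moreover,

$$\tfrac12g^2-g'\Psi'+g''\Psi=0,\tag{14}$$

since the left side has derivative zero and vanishes at 0. By (14), $\Psi'=g^2/(2g')$ at both ends. Also $g''\Psi\le0$ at every critical point of $\Psi$, and hence on the whole arc.

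Given a slope $p$ and a curvature $\gamma$ of opposite signs, replace $g$ and $\Psi$ by $p^2\gamma^{-1}g(-\gamma u/p)$ and $p^4\gamma^{-3}\Psi(-\gamma u/p)$. This preserves $\Psi''=g$, (14) and its consequences. The new arc has $g''=\gamma$. It starts with slope $p$ and $g/g'^2=S/\gamma$, and it ends with slope $-py^2/3$ and $g/g'^2=-E/\gamma$.

**Step 2: joining arcs.** Fix $k>0$. We alternate arcs of curvature 1 and parameter $y_1$ with arcs of curvature $-k$ and parameter $y_2$. Both $g$ and $\Psi$ are $C^1$ across the junctions provided that

$$kE(y_1)=S(y_2),\qquad E(y_2)=kS(y_1).\tag{15}$$

These equations read $y_1=F_{1/k}(y_2)$ and $y_2=F_k(y_1)$, where $F_k(y)=3/(1+w)$ and $w=(8+18kS(y))^{1/3}$. The map $F_k$ sends $[0,1]$ into $(0,1)$. Since $k\le w^3/8$,

$$|F_k'|\le\frac{3k}{w^2(1+w)^2}\le\frac3{32}.$$

So (15) has a unique solution, and it depends continuously on $k$.

Put $t=1/(1+2kS(y_1))$ and $u_0=\sqrt{2t/k}$. Start with $g(u)=1-ku^2/2$ on $[0,u_0]$. At $u_0$ we have $g/g'^2=S(y_1)$, so the alternating arcs can be attached there. Their slopes and lengths decrease geometrically. Hence $g,g',\Psi,\Psi'$ tend to zero at a finite point, beyond which we set them to zero.

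Continue $\Psi$ to $[0,u_0]$ by $\Psi''=g$, which preserves (14). There $\Psi\ge0$, since it is convex with $\Psi(u_0)=0$ and $\Psi'(u_0)<0$. Finally, extend $g$ to an even function.

**Step 3: extremality.** Using $\Psi'(u_0)=g(u_0)^2/(2g'(u_0))$, we find

$$I=\int g=2\int_0^{u_0}g-2\Psi'(u_0)=\frac{u_0(3+6t-t^2)}{6t}>0.$$

Let $K=g/I$. For every $\phi\in\mathcal C_{\rm H}$, Taylor's formula gives

$$\int K\phi-\phi(0)=\frac1I\int\Psi(|u|)\phi''(u)\,du.$$

Take $a=(k-1)/(k+1)$ and $\phi=2g/(1+k)+aq$. Then $\phi''=1$ where $g''=1$, $\phi''=-1$ where $g''=-k$, and $\phi''=a$ outside the support. Since $g''\Psi\le0$, the kernel $K$ is extremal at $a$. As $k$ varies, $a$ covers $(-1,1)$.

Integrating (14) by parts over $(0,\infty)$ gives $\|g\|^2=4I/5$. Thus $\|K\|^2=4/(5I)$, and both sides of (8) equal $2/(5(1+k))$. It follows that

$$\beta(a)=\frac{576}{125}\,\frac{kt}{(1+k)(3+6t-t^2)^2},\qquad t=\frac1{1+2kS(y_1)},\tag{16}$$

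with $y_1$ determined by (15).

**Step 4: the optimal curvature.** The function (16) is continuous and tends to zero as $k\to0$ or $k\to\infty$. It therefore has a maximum at some $a^*\in(-1,1)$. Write $K^{(a)}$ for the kernel of Step 3. By (9),

$$0\le\beta(a^*)-\beta(a)\le(a^*-a)\,\mu(K^{(a)})\,\|K^{(a)}\|^4.$$

So $\mu(K^{(a)})$ is nonnegative for $a<a^*$ and nonpositive for $a>a^*$. It is continuous in $a$, because the arcs vary continuously and shrink at a locally uniform geometric rate. Hence $K^*=K^{(a^*)}$ has $\mu(K^*)=0$, and

$$\kappa^*_{\rm H}\le\Delta(K^*)\|K^*\|^4=\beta(a^*)\le\kappa^*_{\rm H}.$$

The values of $K^*$ at successive junctions alternate in sign.

**Step 5: numerical values.** Iterating the contraction in Step 2 gives:

| $k$ | $y_1$ | $y_2$ | $t$ | $\beta$ |
|---|---|---|---|---|
| 1 | 0.85227 | 0.85227 | 0.529311 | 0.035085… |
| 3 | 0.93697 | 0.71859 | 0.272721 | 0.045288… |

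The first row gives $\kappa_{\rm H}$, and the second bounds $\kappa^*_{\rm H}$ from below.

For the upper bound, $S\ge4/9$ implies $k/(1+k)\le(1-t)/(1-t/9)$. Consider

$$Q(t)=0.00983\,(1-t/9)(3+6t-t^2)^2-t(1-t).$$

We have $Q''\ge1$ on $[0,1]$, $Q(0.274)>3\cdot10^{-5}$ and $|Q'(0.274)|<10^{-4}$. So $Q>0$ on $[0,1]$, and (16) is less than $\frac{576}{125}\cdot0.00983<0.04530$ for every $k$. □

## References

[1] T.B. Armstrong and M. Kolesár, Optimal inference in a class of regression models. *Econometrica* **86** (2018) 655–683.

[2] T.B. Armstrong and M. Kolesár, Simple and honest confidence intervals in nonparametric regression. *Quant. Econ.* **11** (2020) 1–39.

[3] L.D. Brown, M.G. Low and L.H. Zhao, Superefficiency in nonparametric function estimation. *Ann. Statist.* **25** (1997) 2607–2625.

[4] S. Calonico, M.D. Cattaneo and M.H. Farrell, On the effect of bias estimation on coverage accuracy in nonparametric inference. *J. Amer. Statist. Assoc.* **113** (2018) 767–779.

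[5] A. Derumigny and J. Schmidt-Hieber, On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51** (2023) 1510–1533.

[6] D.L. Donoho, Statistical estimation and optimal recovery. *Ann. Statist.* **22** (1994) 238–270.

[7] D.L. Donoho and R.C. Liu, Geometrizing rates of convergence, III. *Ann. Statist.* **19** (1991) 668–701.

[8] A.T. Fuller, Relay control systems optimized for various performance criteria, in *Proc. First IFAC Congress*, Vol. 1. Butterworths, London (1961) 510–519.

[9] N.W. Hengartner and É. Matzner-Løber, Asymptotic unbiased density estimators. *ESAIM: PS* **13** (2009) 1–14.

[10] N.L. Hjort and I.K. Glad, Nonparametric density estimation with a parametric start. *Ann. Statist.* **23** (1995) 882–904.

[11] M.C. Jones, O.B. Linton and J.P. Nielsen, A simple bias reduction method for density estimation. *Biometrika* **82** (1995) 327–338.

[12] M.G. Low, Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* **23** (1995) 824–835.

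[13] J. Sacks and D. Ylvisaker, Linear estimation for approximately linear models. *Ann. Statist.* **6** (1978) 1122–1137.

[14] J. Sacks and D. Ylvisaker, Asymptotically optimum kernels for density estimation at a point. *Ann. Statist.* **9** (1981) 334–346.

[15] A.W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press (1998).

[16] M.I. Zelikin and V.F. Borisov, *Theory of Chattering Control*. Birkhäuser, Boston (1994).

[17] L.H. Zhao, Minimax linear estimation in a white noise problem. *Ann. Statist.* **25** (1997) 745–755.
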